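# Sharp Bias Laws for Dynamic Negative Guidance of Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Negative Guidance (DNG) steers a diffusion sampler away from an undesired condition, using a posterior that it tracks along a single trajectory. Takagi and Sugiyama note that no bound on the resulting bias is known, and they measure a gap to an oracle sampler that shrinks slowly with the number of steps. We determine the size of this bias. At repulsion strength $\eta=1$, we prove a dimension-free total variation bound in which the conditional score needs to be accurate only on the undesired class. One rejection step extends the bound to their avoidance density at every avoidance strength $\lambda\ge1$, with no classifier and no interacting particles. For every $\eta>1/2$, the worst-case leak into the undesired class at error level $\varepsilon$ is $\varepsilon^{\gamma(\eta)+o(1)}$, where the explicit exponent has transitions at $\eta=2/3$ and $\eta=2$. With exact scores and separated classes, the leak after $T$ steps is asymptotic to an explicit positive constant times $T^{-(\eta-1/2)}$. At $\eta=1$, this rate agrees with their measurements, which follow $0.40/\sqrt T$.

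## 1 Introduction

Diffusion models generate a sample by repeated denoising [3], and guidance changes each step so as to favor a condition [4]. *Negative* guidance seeks to suppress an undesired condition $c$. Takagi and Sugiyama [1] formulate this task through the avoidance density

$$
p_\lambda(x)\propto p(x)\,(1-p(c\mid x))^\lambda, \tag{1}
$$

which is $p(x\mid\neg c)$ at $\lambda=1$. They sample it asymptotically by combining Positive–Unlabeled (PU) learning with Sequential Monte Carlo (SMC).

Their construction is motivated by the uncontrolled bias of single-trajectory methods, notably DNG [2]. There are two reasons to expect this bias to be large. DNG divides by an estimate of $1-p(c\mid x_t)$, so it amplifies errors in the region it should avoid. It also evaluates the conditional score mostly outside the class on which that score was trained.

The timestep ablation in [1] nevertheless contains a regularity on which its authors do not comment. As $T$ ranges from $100$ to $2000$, the gap between DNG and the oracle, multiplied by $\sqrt T$, stays between $0.38$ and $0.41$. One would ordinarily expect an Euler scheme to have bias of order $1/T$. We therefore ask: **how much of the undesired class does DNG let through, as a function of the step count, the score error and the repulsion strength?**

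Our approach treats the tracked posterior as an exact likelihood ratio between two model path laws. It has this meaning however inaccurate the networks are. In particular, DNG at unit strength approximately carries out the subtraction underlying PU learning [18], on whole trajectories.

**Our contributions.**

- We give a non-asymptotic, dimension-free guarantee for DNG with learned scores. It yields a sampler for (1) at every $\lambda\ge1$ (Theorem 1).
- We find the exact worst-case exponent of the leak for every $\eta>1/2$. It stops improving at $\eta=2$ (Theorem 2).
- We find the finite-step leak under exact scores, including its constant, for every bounded distribution with separated classes (Theorem 3).

## 2 Existing Methods and Guarantees

**Diffusion models.** Let $X\in\mathbb R^d$ satisfy $|X|\le R$, and let $c$ have probability $\pi\in(0,1)$. We use the stochastic localization coordinates [17, 20]

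$$
s=\frac{\bar\alpha_t}{1-\bar\alpha_t},\qquad y=\frac{\sqrt{\bar\alpha_t}\,x_t}{1-\bar\alpha_t}.
$$

The noisy data are then $Y^\circ_s=sX+W_s$ for an independent Brownian motion $W$, and $s$ increases during generation. Write

$$
m(y,s)=\mathbb E[X\mid Y_s^\circ=y],\qquad \rho(y,s)=\mathbb P(c\mid Y_s^\circ=y),\qquad h=1-\rho .
$$

Let $m_c$ and $m_{\neg c}$ be the class-conditional denoisers, and put $u=m_c-m=\nabla\log\rho$.

The learned denoisers $\tilde m,\tilde m_c$ are measurable maps into the ball of radius $R$, and $\tilde u=\tilde m_c-\tilde m$. Fix a grid $0=s_0<\dots<s_n$, with steps $\Delta_k=s_{k+1}-s_k$ and $\Delta=\max_k\Delta_k$. A subscript $k$ on a function denotes evaluation at $(Y_k,s_k)$. In these coordinates, DDPM with the variance used in [1] is the Euler scheme with drift $\tilde m$.

**Dynamic Negative Guidance.** Start from $Y_0=0$ and, unless stated otherwise, $\hat\rho_0=\pi$. Put $\hat h_k=1-\hat\rho_k$ and $a_k=\hat\rho_k/\hat h_k$. With independent $\xi_k\sim\mathcal N(0,I)$, DNG iterates

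$$
Y_{k+1}=Y_k+(\tilde m_k-\eta a_k\tilde u_k)\Delta_k+\sqrt{\Delta_k}\,\xi_k, \tag{2}
$$

$$
\hat\rho_{k+1}=\min\{1-\kappa,\ \hat\rho_k e^{z_k-v_k/2}\}, \tag{3}
$$

where

$$
z_k=\tilde u_k\cdot(Y_{k+1}-Y_k-\tilde m_k\Delta_k),\qquad v_k=|\tilde u_k|^2\Delta_k .
$$

The exponential in (3) is the ratio of the two Gaussian reverse kernels, and $\kappa\in(0,1)$ is a clamp. As in [1], we measure avoidance by the posterior leak

$$
\mathrm{Leak}=\mathbb E[\rho(Y_n,s_n)].
$$

**Existing guarantees.** DNG is known to be exact at $\eta=1$ with exact scores and infinitesimal steps [1, 2]. PU Steering [1] is exact in a particle limit, assuming a realizable posterior bounded away from zero and one. Another SMC approach appears in [8]. Signed Rectified Flow [7] shows that an ideal continuous-time flow avoids the negative region of a signed mixture.

For learned models, classifier guidance has guarantees under cross-entropy control of a trained classifier [9]. Classifier-free guidance can instead amplify score errors that are harmless without guidance [5, 6]. We know of no earlier error bound for (2)–(3).

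**Ideas used from earlier work.** The continuous-time identity behind (3) also underlies the Itô and Radon–Nikodym density estimators [10–12]. Square-root errors with mixed Gaussian limits are classical for discretized Itô integrals [13, 14]. Our function $h^{1-2\eta}$ is the scale function of a Bessel process of dimension $2\eta+1$, and we use it in a Doob transform. Reciprocal class probabilities were used to study guidance in [15]. Lemma 4 is the standard Girsanov estimate [16, 17].

## 3 Theoretical Analysis

We state the results and outline the arguments here. Complete proofs are in Appendix B. Throughout, $\eta>1/2$ and $\beta=2\eta-1$.

### 3.1 Learned-Score Setting

Each network is assessed under its own training distribution:

$$
\varepsilon_\emptyset^2=\sum_{k<n}\Delta_k\,\mathbb E\big[|\tilde m-m|^2(Y^\circ_{s_k},s_k)\big],\qquad
\varepsilon_c^2=\sum_{k<n}\Delta_k\,\mathbb E\big[|\tilde m_c-m_c|^2(Y^\circ_{s_k},s_k)\mid c\big].
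$$

Let $\delta=R\sqrt\Delta$. We read (1) at the terminal noise level. Thus $p_\lambda$ is the law of $Y^\circ_{s_n}$ reweighted by $h^\lambda$, with normalizer $\mathcal Z_\lambda=\mathbb E[h(Y^\circ_{s_n},s_n)^\lambda]$.

**Theorem 1 (Sampling the avoidance density).** *Let $\eta=1$ and $\delta\le1/4$, and set*

$$
B=\varepsilon_\emptyset+\pi\varepsilon_c+\kappa+\delta\log^{3/2}(1/\delta).
$$

*There is an absolute constant $C$ for which the following hold.*

1. $\mathrm{TV}(\mathrm{Law}(Y_n),p_1)\le CB/(1-\pi)$.
2. *For $\lambda\ge1$, accept $Y_n$ with probability $\hat h_n^{\lambda-1}$. The accepted sample is within $C\lambda B/\mathcal Z_\lambda$ of $p_\lambda$ in total variation. The acceptance probability is at least $(\mathcal Z_\lambda-C\lambda B)/(1-\pi)$.*

No smoothness of the networks is needed, and the posterior may approach zero or one. The proof compares DNG with the signed difference of the two model path laws. The conditional network enters this difference only through its own path law, so its error on $\neg c$ is never charged.

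We next consider other repulsion strengths. Overlapping classes cause a leak even for a perfect sampler, so we include the terminal overlap in the error level:

$$
\bar\varepsilon=\varepsilon_\emptyset+\varepsilon_c+\delta+\kappa+\big(\mathbb E[(\rho h)(Y^\circ_{s_n},s_n)]\big)^{1/2}.
$$

For fixed $\pi$, let $\mathcal L_\eta(\varepsilon)$ be the supremum of the leak over all dimensions, bounded data distributions, denoisers, grids and clamps with $\bar\varepsilon\le\varepsilon$.

**Theorem 2 (Worst-case leak).** *As $\varepsilon\to0$, we have $\mathcal L_\eta(\varepsilon)=\varepsilon^{\gamma(\eta)+o(1)}$, where*

$$
\gamma(\eta)=
\begin{cases}
2(2\eta-1)^2, & 1/2<\eta\le2/3,\\
2-(2-\eta)^2, & 2/3\le\eta\le2,\\
2, & \eta\ge2 .
\end{cases}
$$

*The lower bound holds already for two-point data on the line, with an exact unconditional denoiser.*

The upper bound combines a Hellinger estimate with a family of supermartingales. The lower bound switches guidance off for one unit of time, in a region where doing so adds little training loss.

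### 3.2 Exact-Score Setting

**Assumptions.** Fix the data distribution, take $\tilde m=m$ and $\tilde m_c=m_c$, and let $T\to\infty$.

- **(A1) Separation.** The two classes have disjoint supports.
- **(A2) Schedule.** We have $s_k=\psi(k/T)$ for an increasing $C^1$ bijection $\psi:[0,t_*)\to[0,\infty)$, where $t_*\le\infty$. The function $\omega=\psi'\circ\psi^{-1}$ satisfies $\omega(s)\le C(1+s)^2$. Moreover, $n\le T^2$ and $s_n\ge\log^2T$.
- **(A3) Clamp and prior.** We have $\kappa=T^{-q}$ and $\hat\rho_0=\pi e^{b/\sqrt T}$ for fixed $q\ge1$ and $b\in\mathbb R$.

Assumption (A2) covers the cosine schedule with $n=T-1$, as well as uniform steps. The true prior corresponds to $b=0$.

Let $Y^*$ start at zero and solve

$$
dY^*_s=\Big[m+\rho\Big(\frac{\beta}{1-h^\beta}-\eta\Big)(m_c-m_{\neg c})\Big](Y^*_s,s)\,ds+dW_s . \tag{4}
$$

With $H=\nabla^2\log\rho$, define

$$
V=\frac12\int_0^\infty\omega(s)\,\|H(Y_s^*,s)\|_F^2\,ds .
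$$

**Theorem 3 (Finite-step leak).** *Under (A1)–(A3), $0<V<\infty$ almost surely, and*

$$
\lim_{T\to\infty}T^{\eta-1/2}\,\mathrm{Leak}
=\big((1-\pi)^{-\beta}-1\big)\,\mathbb E\big[(\sqrt V Z-b)_+^{\beta}\big]\in(0,\infty),
$$

*where $Z\sim\mathcal N(0,1)$ is independent of $V$.*

At $\eta=1$, the drift in (4) is $m_c$. For $b=0$ the theorem then reads

$$
\mathrm{Leak}\sim\frac{\pi}{1-\pi}\cdot\frac{\mathbb E[Z_+]\ \mathbb E\sqrt V}{\sqrt T}. \tag{5}
$$

Taking uniform steps shows that the step-size term in Theorem 1 is optimal up to its logarithm.

The mechanism has three parts. First, on a trajectory heading into class $c$, the tracking error freezes at a value of order $T^{-1/2}$. Second, if the posterior is underestimated, then $\hat h$ stays positive while $u$ tends to zero, so the repulsion vanishes. Third, DNG reaches a small level $\hat h$ with probability of order $\hat h^\beta$. Only underestimates contribute, so a centered error produces a leading-order bias.

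Theorems 2 and 3 also separate two sources of error. Guidance raises the discretization scale $T^{-1/2}$ to the power $2\eta-1$, which grows without bound. Worst-case score error is raised only to the power $\gamma(\eta)\le2$. The two powers agree only at $\eta=1$.

## 4 Comparison with Reported Experiments

The second row below is taken from the timestep ablation of [1], which uses exact scores, $\eta=1$ and the cosine schedule. The third row is our rescaling.

| $T$ | 100 | 200 | 500 | 1000 | 2000 |
|---|---|---|---|---|---|
| DNG leak minus oracle leak | 0.041 | 0.028 | 0.018 | 0.012 | 0.009 |
| Gap multiplied by $\sqrt T$ | 0.41 | 0.40 | 0.40 | 0.38 | 0.40 |

The data agree with the rate in (5). The Gaussian components in that experiment overlap slightly, so (A1) holds only approximately. We have not evaluated the constant for that mixture or run new experiments.

## 5 Limitations and Future Work

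**Scope of the guarantees.** We require a conditional score and do not treat reference samples. Theorem 1 compares the output with the noised data, whereas [1] targets the model's own marginal and needs no score accuracy. The ranges $\lambda<1$ and $\eta\le1/2$ are not covered.

**Scope of the lower bounds.** Our lower bounds concern DNG and do not apply to every sampler. The limit in Theorem 3 is for a fixed data distribution and need not be uniform in the dimension.

**Practical variants.** Implementations of DNG may add a temperature, an offset and a lower clamp, or use another reverse variance. The parameter $b$ quantifies one related adjustment, an inflated prior. The others remain to be analyzed.

## 6 Conclusion

At unit strength, DNG inherits the accuracy of its two underlying diffusion models, and a rejection step turns it into a sampler for the avoidance density. Its finite-step leak has order $T^{-(\eta-1/2)}$ on separated classes. Its worst-case leak under score error has an exact exponent that saturates at $\eta=2$.

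## Appendix A. Extended Preliminaries

### A.1 Path Laws

Let $\mathsf P,\mathsf P_c,\mathsf P_{\neg c}$ be the laws of $(Y^\circ_{s_k})_{k\le n}$, unconditionally and given each class. Let $\tilde{\mathsf P},\tilde{\mathsf P}_c$ be the laws of the Euler chains with drifts $\tilde m,\tilde m_c$. Let $\mathsf G$ be the law of DNG, and let $\mathcal F_k$ be the path filtration. Expectations of path functionals are under $\mathsf G$ unless indicated otherwise. We write $\|\cdot\|_1$ for the total mass norm of a signed measure.

The final observation is sufficient for $(X,c)$, so

$$
\mathsf P-\pi\mathsf P_c=(1-\pi)\mathsf P_{\neg c},\qquad \pi\,d\mathsf P_c/d\mathsf P=\rho_n .
$$

**Lemma 4 (Unguided path error).** *We have*

$$
2\,\mathrm{KL}(\mathsf P\|\tilde{\mathsf P})\le\varepsilon_\emptyset^2+\delta^2,\qquad
2\,\mathrm{KL}(\mathsf P_c\|\tilde{\mathsf P}_c)\le\varepsilon_c^2+\delta^2 .
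$$

*Proof.* In its own filtration, $Y^\circ$ has drift $m^\circ_s=m(Y^\circ_s,s)$, which is a martingale bounded by $R$. Girsanov's theorem, data processing and orthogonality of martingale increments give

$$
2\,\mathrm{KL}(\mathsf P\|\tilde{\mathsf P})\le\varepsilon_\emptyset^2+\sum_k\Delta_k\big(\mathbb E|m^\circ_{s_{k+1}}|^2-\mathbb E|m^\circ_{s_k}|^2\big)\le\varepsilon_\emptyset^2+R^2\Delta .
$$

The same argument applies given $c$. ∎

Define

$$
g_k=1-\hat\rho_0\frac{d\tilde{\mathsf P}_c}{d\tilde{\mathsf P}}\Big|_{\mathcal F_k},\qquad
D_k=(1-\pi)\frac{d\mathsf G}{d\tilde{\mathsf P}}\Big|_{\mathcal F_k}.
$$

As long as $g_0,\dots,g_k>\kappa$, we have $\hat h_k=g_k$ and $1+a_k=1/g_k$. Dropping the index on $a,z,v$, we then have

$$
\frac{g_{k+1}}{g_k}=1-a(e^{z-v/2}-1),\qquad
\frac{D_{k+1}}{D_k}=e^{-\eta az-\eta^2a^2v/2}. \tag{6}
$$

Given $\mathcal F_k$, the variable $z$ has law $\mathcal N(0,v)$ under $\tilde{\mathsf P}$ and $\mathcal N(-\eta av,v)$ under $\mathsf G$. Also $v\le4\delta^2$. We will use the accumulated variance

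$$
A_k=\sum_{j<k}a_j^2v_j .
$$

### A.2 The Tracking Error under Exact Scores

In this subsection, constants may depend on the data and the dimension.

The function $f(y,s)=\mathbb E e^{y\cdot X-s|X|^2/2}$ solves the backward heat equation. So does its conditional version $f_c$, and $\rho=\pi f_c/f$. Derivatives of $\log f$ and $\log f_c$ are cumulants of bounded variables. Hence every derivative of $\log\rho$ of positive order is bounded. The heat equations give

$$
\partial_s\log\rho+\tfrac12\operatorname{tr}H=-m\cdot u-\tfrac12|u|^2. \tag{7}
$$

With $w=m_c-m_{\neg c}$, we have $u=hw$ and $H=h(\nabla w-\rho ww^\top)$. Consequently,

$$
|u|+\|H\|_F\le Ch. \tag{8}
$$

We write $O(T^{-\infty})$ for a quantity that decays faster than every power of $T$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-\infty})$.

**Lemma 5 (Tracking error).** *Suppose that $N\le T^2$, $s_N\le2\log^2T$ and $\Delta_k\le CT^{-1}\log^4T$ for $k<N$. Consider a chain*

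$$
Y_{k+1}=Y_k+\mu_k\Delta_k+\sqrt{\Delta_k}\,\xi_k,\qquad Y_0=0,
$$

*whose adapted drifts are bounded by $T^{o(1)}$ before a stopping time $\tau$. For adapted matrices $J_j$, put*

$$
Q_k(J)=\tfrac12\sum_{j<k}\Delta_j\big(\xi_j^\top J_j\xi_j-\operatorname{tr}J_j\big).
$$

*The following hold w.o.p., uniformly in $k\le\tau\wedge N$.*

1. *If $\|J_j\|_F\le1$ before $\tau$, then $|Q_k(J)|\le T^{-1/2}\log^CT$.*
2. *With $z_j,v_j$ computed from the exact denoisers,*

$$
\log(\rho_k/\pi)=\sum_{j<k}(z_j-v_j/2)+Q_k(H)+O(T^{-1+o(1)}).
$$

*Proof.* W.o.p., all $|\xi_j|\le\log T$. Truncating at this level changes the conditional means below by $O(T^{-\infty})$. Part 1 follows from Azuma's inequality and $\sum_j\Delta_j^2\le CT^{-1}\log^6T$.

For part 2, expand $\log\rho(Y_j+t\xi_j+t^2\mu_j,\ s_j+t^2)$ in powers of $t=\sqrt{\Delta_j}$. By (7), the terms of orders one and two sum to $z_j-v_j/2$ plus the increment of $Q(H)$.

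The third-order coefficient is an odd polynomial in $\xi_j$ with coefficients bounded by $T^{o(1)}$. By Azuma's inequality, these terms sum to $O(T^{-1+o(1)})$. The remainders total at most $T^{o(1)}\sum_j\Delta_j^2$, which obeys the same bound. ∎

**Corollary 6 (Fixed-horizon limit).** *On such grids, suppose that $\mu_k=F(Y_k,s_k,\hat\rho_k)$. Here $\hat\rho$ follows (3) with exact denoisers, $\hat\rho_0\to\pi$ and $\kappa\to0$. Assume that $F$ is locally Lipschitz on $\mathbb R^d\times[0,\infty)\times(0,1)$ and that $F(y,s,\rho(y,s))$ is bounded. Realize the noises as increments of one Brownian motion $W$.*

*Then, uniformly on a fixed interval $[0,S]$ and in probability, $\hat\rho_k/\rho_k\to1$ and the chain converges to the solution of $dY=F(Y,s,\rho)\,ds+dW$.*

*Proof.* Stop when $|Y_k|>L$, $\hat h_k<h_k/2$ or $\hat\rho_k<\rho_k/2$. Before stopping, the arguments of $F$ lie in a compact set. Lemma 5 gives $\hat\rho_k/\rho_k\to1$. With probability tending to one, the clamp is therefore inactive and neither of the last two conditions triggers the stop. The drift is then $F(Y_k,s_k,\rho_k)+o(1)$. Apply Gronwall's inequality and let $L\to\infty$. ∎

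## Appendix B. Proofs and Technical Details

### B.1 Proof of Theorem 1

Consider the signed measure

$$
\mathsf S=\frac{\tilde{\mathsf P}-\pi\tilde{\mathsf P}_c}{1-\pi}.
$$

Lemma 4 and Pinsker's inequality give $\|\mathsf S-\mathsf P_{\neg c}\|_1\le CB/(1-\pi)$. The density process of $\mathsf S$ with respect to $\mathsf G$ is the martingale $M_k=g_k/D_k$, with $M_0=1$.

Set $\theta=\max\{\kappa,2\delta\}$ and $x=8\log(1/\delta)$. Let $\tau$ be the first $k\le n$ at which

$$
|M_k-1|>\tfrac12,\qquad g_k\le\theta,\qquad\text{or}\qquad A_k>x .
$$

Put $\tau=\infty$ if there is no such $k$.

**Step 1: One-step variance.** Before $\tau$, we have $(1+a)^2v\le1$. By (6),

$$
\mathbb E\big[(M_{k+1}/M_k)^2\mid\mathcal F_k\big]
=e^{a^2v}\big[(1+a)^2-2a(1+a)e^{av}+a^2e^{(2a+1)v}\big].
$$

Use $e^{av}\ge1+av$, and use $e^t\le1+t+t^2$ at $t=(2a+1)v\le1$. The bracket is then at most $1-a^2v+4a^2(1+a)^2v^2$. The whole expression is at most $\exp(4a^2(1+a)^2v^2)$, and hence

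$$
\operatorname{Var}(M_{k+1}\mid\mathcal F_k)\le C\delta^2\,a_k^2v_k/g_k^2 . \tag{9}
$$

**Step 2: Accumulated error.** For any stopping time $\tau'\le n$ and any $t>0$, the definition of $D$ gives

$$
\mathsf G(g_{\tau'}\le t,\ M_{\tau'}\ge\tfrac12)\le\mathsf G(D_{\tau'}\le2t)\le\frac{2t}{1-\pi}. \tag{10}
$$

Apply this at the first passage of $g$ below each level $t\in(\theta,1)$, and integrate the resulting tail bound. This yields

$$
\mathbb E\max_{k<\tau\wedge n}g_k^{-1}\le\frac{C\log(1/\delta)}{1-\pi}.
$$

Lenglart's inequality [19] states that a square-integrable martingale $U$ with $U_0=0$ and predictable variation $\langle U\rangle$ satisfies $\mathbb E|U_n|\le3\,\mathbb E\langle U\rangle_n^{1/2}$. Since $A_{\tau\wedge n}\le x+1$, this inequality and (9) give

$$
\mathbb E|M_{\tau\wedge n}-1|\le\frac{C\delta\log^{3/2}(1/\delta)}{1-\pi}. \tag{11}
$$

**Step 3: Probability of stopping.** By (11) and Markov's inequality, stopping by the first condition has probability at most $CB/(1-\pi)$. By (10), stopping by the second condition without the first has probability at most $2\theta/(1-\pi)$.

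In the remaining case, $D_\tau\le2$ and $A_\tau>x$. By (6), the process $(D_0/D_k)^{1/2}e^{A_k/8}$, stopped at $\tau$, is a $\mathsf G$-martingale. This case therefore has probability at most $\delta\sqrt{2/(1-\pi)}$. Altogether, $\mathsf G(\tau\le n)\le CB/(1-\pi)$.

For any event $E$,

$$
\mathsf G(E)\le\mathsf G(\tau\le n)+\mathbb E|M_{\tau\wedge n}-1|+\mathsf S(E\cap\{\tau>n\})
\le\mathsf P_{\neg c}(E)+\frac{CB}{1-\pi}.
$$

This proves part 1, in fact for the whole path.

**Step 4: Rejection.** Let $\lambda>1$. The accepted paths have subprobability law $\hat h_n^{\lambda-1}\mathsf G$, and $\hat h_n=g_n$ on $\{\tau>n\}$. By Step 3, this law is within $CB/(1-\pi)$ in $\|\cdot\|_1$ of

$$
(g_n)_+^{\lambda-1}\,\mathsf S=\frac{(g_n)_+^\lambda\,\tilde{\mathsf P}}{1-\pi}.
$$

On the positive quadrant, the map $(x,y)\mapsto x(1-y/x)_+^\lambda$ has partial derivatives bounded in absolute value by $1$ and $\lambda$. Apply it to the densities of $(\tilde{\mathsf P},\pi\tilde{\mathsf P}_c)$ and of $(\mathsf P,\pi\mathsf P_c)$. Lemma 4 gives

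$$
\Big\|\hat h_n^{\lambda-1}\mathsf G-\frac{h_n^\lambda\,\mathsf P}{1-\pi}\Big\|_1\le\frac{C\lambda B}{1-\pi}.
$$

The second measure has mass $\mathcal Z_\lambda/(1-\pi)$. Comparing masses and normalizing proves part 2. ∎

### B.2 Proof of Theorem 2

For $j\ge0$ and $r>0$, define

$$
\Xi(j,r)=(j\eta-r)^2+j\eta^2-r\beta .
$$

**Lemma 7 (Supermartingales for arbitrary networks).** *If $\Xi(j,r)<0$, there is a constant $K=K(\eta,j,r)$ with the following property. Let $\theta\ge\max\{\kappa,K\delta\}$, and let $\tau$ be the first $k$ with $g_k\le\theta$. Then $D_k^j(g_k\vee\theta)^{-r}$, stopped at $\tau$, is a $\mathsf G$-supermartingale.*

*Proof.* Take $K\ge2$ and condition on $\mathcal F_k$, with $k<\tau$. Put $\sigma=a\sqrt v$ and $\iota=(1+a)\sqrt v$. Then

$$
\sigma\le\iota\le\frac{2\theta}{Kg_k}\le\frac2K .
$$

By (6), for a standard normal $Z$,

$$
\frac{D_{k+1}}{D_k}=e^{-\eta\sigma Z+\eta^2\sigma^2/2},\qquad
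\frac{g_{k+1}}{g_k}=1+U,\qquad U=-a\big(e^{\sqrt vZ-v/2-\eta av}-1\big).
$$

We have $\mathbb EU=a(1-e^{-\eta av})=\eta\sigma^2(1+O(\iota))$. Taylor's formula also gives $\|U+\sigma Z\|_{L^p}\le C_p\sigma\iota$ for every $p$.

For all real $U$,

$$
\max\{1+U,\tfrac12\}^{-r}=1-rU+\tfrac12r(r+1)U^2+O(|U|^3).
$$

Multiply by $(D_{k+1}/D_k)^j$ and take expectations. The result is

$$
1+\frac{\sigma^2}{2}\big[j\eta^2+j^2\eta^2-2r\eta+r(r+1)-2jr\eta\big]+O(\sigma^2\iota)
=1+\frac{\sigma^2}{2}\,\Xi(j,r)+O(\sigma^2\iota).
$$

Replacing the floor $1/2$ by $\theta/g_k$ adds at most

$$
(g_k/\theta)^r\,\mathbb E\big[(D_{k+1}/D_k)^j;\ U<-\tfrac12\big]\le C(g_k/\theta)^r\sigma^{r+3}\le C\sigma^3,
$$

by the Cauchy–Schwarz and Markov inequalities. For large $K$, the total is at most one. ∎

**Upper bound.** Fix $0<\gamma'<\gamma(\eta)$, and put $\alpha=\gamma'/2$ and $j=\alpha/(1-\alpha)$. We first find $r\ge2j$ with $\Xi(j,r)<0$.

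- If $\eta\le2/3$, take $r=j\eta+\beta/2$. Then $4\Xi=j(1-\beta^2)-\beta^2$, which is negative because $\alpha<\beta^2$. Since $\beta\le1/3$, we have $j<\beta^2/(1-\beta^2)\le\beta/(3-\beta)$, and so $r\ge2j$.
- If $2/3<\eta<2$, take $r=2j$. Then $\Xi=j[(j+1)(2-\eta)^2-2]<0$.
- If $\eta\ge2$, take $r=j\eta$. Then $\Xi=j\eta(1-\eta)<0$.

Also $\Xi(0,\gamma')<0$, because $\gamma(\eta)\le\beta$. Apply Lemma 7 to both pairs, with a common threshold $\theta\le C\bar\varepsilon$. Since $g_n\le1$, we obtain

$$
\mathsf G(\tau\le n)\le C\bar\varepsilon^{\gamma'},\qquad
\mathbb E\big[(D_n/g_n^2)^j;\ \tau>n\big]\le C. \tag{12}
$$

Let $p,p_c,\tilde p,\tilde p_c$ denote the densities of the four path laws. Using $(1-t)_+\le2|1-\sqrt t|$ and $\pi p_c=\rho_np$,

$$
\tfrac12(g_n)_+\sqrt{\tilde p}\le\big|\sqrt{\tilde p}-\sqrt{\pi\tilde p_c}\big|
\le h_n\sqrt p+\big|\sqrt{\tilde p}-\sqrt p\big|+\big|\sqrt{\tilde p_c}-\sqrt{p_c}\big| .
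$$

Square, multiply by $\rho_n$ and integrate. Squared Hellinger distance is at most KL divergence, so Lemma 4 gives $\mathbb E_{\tilde{\mathsf P}}[\rho_n(g_n)_+^2]\le C\bar\varepsilon^2$.

Finally, $\rho_n\le\rho_n^\alpha$, and Hölder's inequality yields

$$
\mathbb E[\rho_n;\tau>n]\le
\mathbb E\big[\rho_ng_n^2/D_n;\tau>n\big]^\alpha\;
\mathbb E\big[(D_n/g_n^2)^j;\tau>n\big]^{1-\alpha}\le C\bar\varepsilon^{\gamma'}.
$$

Together with (12), this proves $\mathrm{Leak}\le C\bar\varepsilon^{\gamma'}$. The constant depends only on $\eta,\gamma',\pi$.

**Lower bound.** Take $X=0$ on $c$ and $X=1$ on $\neg c$. Then

$$
m=h,\qquad m_c=0,\qquad \frac h\rho=\frac{1-\pi}{\pi}\,e^{y-s/2}.
$$

Fix $\nu<1/2$ and a large integer $S$, and put $y_*=\nu S+S^{2/3}$. Use exact denoisers, except that $\tilde m_c=m$ on the region

$$
\{S\le s<S+1,\ y\le y_*+3\}.
$$

In this region the guidance vanishes and the tracker is frozen. Use the grid $s_k=k/T$ and the clamp $\kappa=1/T$. We let $T\to\infty$ with $S$ and an integer horizon $s_n\ge S+1$ fixed.

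**Step 1: Training error.** Given $c$, we have $Y^\circ=W$. On the modified region,

$$
h^2\le Ce^{2y-s}\le Ce^{(2-\nu)y_*+\nu y-S}.
$$

Taking the Gaussian expectation gives, uniformly in $T$,

$$
\varepsilon_c^2\le\exp\big(-\tfrac12[(2-\nu)^2-2]\,S+o(S)\big). \tag{13}
$$

**Step 2: Reaching the region.** By Corollary 6, the chain converges on $[0,S]$ to the diffusion with drift $\eta+(1-\eta)h$. Call its law $\mathsf G_\infty$, and let $\mathsf Q$ be the law of Brownian motion with drift $\nu$. Since $\nu<1/2$, we have $\int_0^\infty\mathbb E_{\mathsf Q}h\,ds<\infty$. Thus, on $[0,S]$,

$$
\mathrm{KL}(\mathsf Q\|\mathsf G_\infty)=\tfrac12(\eta-\nu)^2S+O(1).
$$

Let $E$ be the event that the position at time $S$ is below $y_*$. Then $\mathsf Q(E)\to1$ as $S\to\infty$. Data processing gives $\mathsf Q(E)\log(1/\mathsf G_\infty(E))\le\mathrm{KL}(\mathsf Q\|\mathsf G_\infty)+\log2$, so

$$
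\mathsf G_\infty(E)\ge\exp\big(-\tfrac12(\eta-\nu)^2S-o(S)\big). \tag{14}
$$

**Step 3: Leaking from the region.** In this step, subscripts denote times. Fix a large constant $L$, and require the driving Brownian motion to satisfy

- $W_s-W_S\le1$ on $[S,S+1]$, and $W_{S+1}-W_S\le-L$;
- $W_s-W_{S+1}\le1+(s-S-1)/8$ for all $s\ge S+1$.

This event is independent of the path up to time $S$. Its probability is positive and depends only on $L$.

Work on its intersection with $E$. For large $S$, we have $h_S\le1/2$. The drift in the modified region is at most one, so the chain stays there during $[S,S+1)$. Its odds $h/\rho$ are multiplied by at most $e^{1/2-L}$ over this interval.

After time $S+1$, and as long as the drift has remained bounded, Lemma 5 gives $\hat\rho_s=(1+o_{\mathbb P}(1))\,\rho_s\rho_S/\rho_{S+1}$. For large $L$, outside an event whose probability vanishes as $T\to\infty$, it follows that

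$$
\hat h_s\ge h_S-h_{S+1}-o_{\mathbb P}(1)\ge h_S/2 .
$$

While the odds are at most $e^2$ times their value at time $S+1$, the drift is therefore at most

$$
h_s+\eta h_s/\hat h_s\le2(1+2\eta)e^{5/2-L}\le1/8,
$$

provided $L$ is large. The log-odds then exceed their value at time $S+1$ by at most $1-(s-S-1)/4$. By induction over the steps, these bounds persist to the horizon, where $\rho\ge1/2$. Hence $\liminf_{T\to\infty}\mathrm{Leak}\ge\mathsf G_\infty(E)/C$, with $C$ independent of $S$ and of the horizon.

**Step 4: Conclusion.** Given $\varepsilon$, use (13) to choose

$$
S=(1+o(1))\frac{4\log(1/\varepsilon)}{(2-\nu)^2-2}
$$

with $\varepsilon_c\le\varepsilon/2$. Choose the horizon, and then $T$, large enough that $\bar\varepsilon\le\varepsilon$ and Step 3 applies. By (14),

$$
\limsup_{\varepsilon\to0}\frac{\log\mathcal L_\eta(\varepsilon)}{\log\varepsilon}\le\frac{2(\eta-\nu)^2}{(2-\nu)^2-2}.
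$$

If $\eta\le2/3$, let $\nu\uparrow1/2$. If $2/3<\eta<2$, take $\nu=2-2/(2-\eta)$. If $\eta\ge2$, let $\nu\to-\infty$. In each case the right side gives $\gamma(\eta)$. ∎

### B.3 Proof of Theorem 3

Constants may now depend on all fixed parameters, including the data.

**A smoothed distance.** Let the two class supports be at distance $10r_0>0$, and define

$$
\Phi_s(x)=-s^{-1}\log\mathbb E e^{-s|X-x|^2/2}.
$$

By monotonicity of $L^s$ norms, $\Phi_s$ decreases to half the squared distance to the support of $X$. By Dini's theorem, the convergence is locally uniform. The same holds for each class separately.

Moreover, $\nabla\Phi_s(x)=x-m(sx,s)$ and $\nabla^2\Phi_s\preceq I$. Since $\Phi_s\ge0$, this implies $|\nabla\Phi_s|^2\le2\Phi_s$. We obtain two facts.

- **(F1)** If $\Phi_s(y/s)\le r_0^2/2$, then $y/s$ is within $r_0$ of one class support and $|y/s-m(y,s)|\le r_0$. Comparing the two classwise smoothed distances shows that the other class has posterior at most $Ce^{-s/C}$.
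- **(F2)** Call $(y,s)$ *settled* if $\Phi_s(y/s)\le r_0^2/4$. Since $Y_s^\circ/s-X=W_s/s$, the true process is unsettled at time $s$ with probability at most $Ce^{-s/C}$.

**Stopping.** Let $N$ be the first index with $s_N\ge\log^2T$. By (A2), the function $1/(1+\psi)$ is Lipschitz. Hence $\Delta_k\le C(1+s_k)^2/T$ for $k<N$, and the grid satisfies the hypotheses of Lemma 5.

In Steps 1–5, $\hat\rho$ denotes the unclamped tracker. Put

$$
\mathcal E_k=\log(\rho_k/\hat\rho_k),\qquad \Lambda=e^{\sqrt{\log T}},\qquad \theta=T^{-1/2}/\Lambda .
$$

Let $\tau$ be the first $k\le N$ with $\hat h_k\le\theta$ or $|\mathcal E_k|>\Lambda T^{-1/2}$, and put $\tau=\infty$ if there is none.

Before $\tau$, the clamp is inactive and $|h_k-\hat h_k|\le|\mathcal E_k|$. Thus (8) gives $|u_k|/\hat h_k\le C\Lambda^2=T^{o(1)}$.

**Step 1: Change of measure.** Define

$$
\phi(\rho)=(1-\rho)^{-\beta}-1,\qquad
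\chi(\rho)=\frac{\rho\,\phi'(\rho)}{\phi(\rho)}=\frac{\beta\rho}{h(1-h^\beta)}.
$$

Let $\mathsf G^*$ be the law obtained by adding $\chi(\hat\rho_k)u_k$ to the drift before $\tau\wedge N$. Write $\mathbb E^*$ for its expectation. Under either law, Lemma 5 gives, w.o.p. for $k\le\tau\wedge N$,

$$
\mathcal E_k=-b/\sqrt T+Q_k(H)+O(T^{-1+o(1)}), \tag{15}
$$

where $Q$ uses the noises of that law. In particular, w.o.p. the second stopping condition is not met.

Put $l_k=\log\hat\rho_k$ and $\bar z_k=z_k+\eta a_kv_k$. The variable $\bar z_k$ is conditionally centered under $\mathsf G$, and

$$
l_{k+1}-l_k=\bar z_k-(\eta a_k+\tfrac12)v_k .
$$

Under either law, w.o.p. this increment has absolute value at most $\hat h_k\sqrt{\Delta_k}\,T^{o(1)}$ for all $k<\tau\wedge N$. Each such step therefore changes $\hat h$ by a factor $1+o(1)$.

Suppose that $|\Psi^{(i)}(l)|\le C(1-e^l)^{-i}$ for $l<0$ and $i=1,2,3$. Taylor's formula, Lemma 5(1) and the bound $\sum_j\Delta_j^{3/2}\le T^{-1/2+o(1)}$ give, w.o.p. for $k\le\tau\wedge N$,

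$$
\Psi(l_k)-\Psi(l_0)=\sum_{j<k}\Big[\Psi'(l_j)\bar z_j+\Big(\tfrac12\Psi''(l_j)-(\eta a_j+\tfrac12)\Psi'(l_j)\Big)v_j\Big]+O(T^{-1/3}). \tag{16}
$$

Take $\Psi(l)=\log\phi(e^l)$. It satisfies the derivative bounds, with $\Psi'=\chi$ and $\Psi''+\chi^2=(1+2\eta a)\chi$. The sum in (16) becomes $\sum_j(\chi\bar z_j-\chi^2v_j/2)$, which is exactly the log-density of $\mathsf G^*$ with respect to $\mathsf G$. Hence, w.o.p. under both laws and uniformly for $k\le\tau\wedge N$,

$$
\frac{d\mathsf G^*}{d\mathsf G}\Big|_{\mathcal F_k}=(1+o(1))\frac{\phi(\hat\rho_k)}{\phi(\pi)}. \tag{17}
$$

Applying (17) at $\tau$ gives

$$
\mathsf G(\tau\le N)\le C\theta^\beta+O(T^{-\infty})=o(T^{-\beta/2}). \tag{18}
$$

**Step 2: The class is decided quickly.** Taking $\Psi(l)=\log(1-e^l)$ in (16) gives

$$
\log(\hat h_k/\hat h_0)=-\sum_{j<k}a_j\bar z_j+\tfrac\beta2A_k+o(1).
$$

The left side is bounded above. Hence the $\mathsf G$-martingale $\exp\big(\frac\beta2\sum_{j<k}a_j\bar z_j-\frac{\beta^2}8A_k\big)$ is w.o.p. at least $e^{\beta^2A_k/8}/C$ on $\{\tau>k\}$. Markov's inequality gives

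$$
\mathsf G(A_k>x,\ \tau>k)\le Ce^{-\beta^2x/8}+O(T^{-\infty}). \tag{19}
$$

Interpolate the chain as an Itô process with piecewise constant drift $\mu$, and set $I_s=\int_0^s|\mu_t-m(Y_t,t)|^2dt$. Since $m$ is Lipschitz, w.o.p. on $\{\tau>k\}$ we have $I_{s_k}\le2\eta^2A_k+1$.

Switch the drift to $m$ once $I$ reaches $x$. By Girsanov's theorem, the resulting law has a density with respect to the law of $Y^\circ$ whose second moment is at most $e^x$. By Cauchy–Schwarz and (F2),

$$
\mathsf G\big((Y_k,s_k)\text{ unsettled},\ I_{s_k}<x\big)\le Ce^{x/2-s_k/C}.
$$

Choose $x$ to be a small multiple of $s_k$, and use (19) and (F1). Uniformly in $1\le k\le N$,

$$
\mathsf G\big((Y_k,s_k)\text{ unsettled},\ \tau>k\big)+\mathbb E[\rho_kh_k;\tau>k]\le Ce^{-s_k/C}+O(T^{-\infty}). \tag{20}
$$

**Step 3: Moments under the changed measure.** Before $\tau$, we have $\phi(\hat\rho_k)\le C\rho_k\hat h_k^{-\beta}$. If also $h_k\ge T^{-1/4}$, then $\hat h_k\ge h_k/2$. For $p\ge\beta+2$, equations (17) and (20) therefore give

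$$
\mathbb E^*[h_k^p;\tau>k]\le Ce^{-s_k/C}+2T^{-p/4}.
$$

Let $k(S)$ be the first index with $s_k\ge S$. Burkholder's and Minkowski's inequalities, together with (8), give for each fixed $S\ge0$

$$
\begin{aligned}
T\big\|Q_{N\wedge\tau}(H)-Q_{k(S)\wedge\tau}(H)\big\|_{L^p(\mathsf G^*)}^2
&\le C\sum_{k(S)\le k<N}T\Delta_k^2\big(e^{-s_k/C}+T^{-1/2}\big)\\
&\le Ce^{-S/C}+o(1).
\end{aligned}\tag{21}
$$

In particular, $\sqrt T\,Q_{N\wedge\tau}(H)$ is bounded in every $L^p(\mathsf G^*)$. Equations (17) and (20) also give

$$
\mathsf G^*(\tau>N,\ h_N>1/T)\le CT\theta^{-\beta}\,\mathbb E[\rho_Nh_N;\tau>N]+O(T^{-\infty})=O(T^{-\infty}). \tag{22}
$$

**Step 4: Limit of the tracking error.** The drift in (4) is $m+(\chi(\rho)-\eta\rho/h)u$, and it is bounded. Realize the noises under $\mathsf G^*$ as increments of $W$. By Corollary 6 and (15), the chain converges to $Y^*$ on each fixed interval $[0,S]$, and $\mathsf G^*(\tau\le k(S))\to0$.

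We now use the classical argument for discretized Itô integrals [13, 14]. Partition $[0,S]$ into finitely many intervals. For each interval $\mathcal I$, consider the matrix

$$
\sqrt T\sum_{s_j\in\mathcal I}\Delta_j(\xi_j\xi_j^\top-I).
$$

Its summands are independent and are uncorrelated with the increments of $W$. By Lyapunov's central limit theorem, these matrices converge, jointly with $W$, to independent Gaussian matrices that are also independent of $W$. The convergence is then joint with $Y^*$, which is a fixed measurable function of $W$. For a fixed symmetric $J$, half the inner product of $J$ with such a limit has variance $\frac12\|J\|_F^2\int_{\mathcal I}\omega$.

On each interval, replace $H_j$ by the value of $H(Y^*_s,s)$ at its left endpoint. Since $H$ is bounded and continuous, the resulting $L^2$ error vanishes as $T\to\infty$ and then the partition is refined. Hence

$$
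\sqrt T\,Q_{k(S)\wedge\tau}(H)\Rightarrow\sqrt{V_S}\,Z,
$$

where $V_S$ is the integral defining $V$, restricted to $[0,S]$.

Fatou's lemma and (21) give $\sup_S\mathbb EV_S<\infty$, so $V<\infty$ almost surely. Letting $S\to\infty$ in (21) yields

$$
\sqrt T\,Q_{N\wedge\tau}(H)\Rightarrow\sqrt V Z\quad\text{under }\mathsf G^*,\text{ with all moments bounded.} \tag{23}
$$

For each $s$, the function $\log\rho(\cdot,s)$ is analytic and bounded above. It is nonconstant by (A1) and uniqueness of Laplace transforms. It is therefore not affine, and $H(\cdot,s)\ne0$ almost everywhere. Since $Y_s^*$ has a density for $s>0$ and $\omega\not\equiv0$, Fubini's theorem gives $V>0$ almost surely.

**Step 5: The leak at step $N$.** Let $\mathcal A=\{\tau>N,\ h_N\le1/T\}$. By (18) and (20),

$$
\mathbb E\rho_N=(1+o(1))\,\mathsf G(\mathcal A)+o(T^{-\beta/2}).
$$

On $\mathcal A$, we have $1/\phi(\hat\rho_N)=(1+o(1))\hat h_N^\beta$. Thus (17) gives

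$$
\mathsf G(\mathcal A)=(1+o(1))\,\phi(\pi)\,\mathbb E^*[\hat h_N^\beta;\mathcal A]+O(T^{-\infty}).
$$

We use the identity $\hat h=1-(1-h)e^{-\mathcal E}$ in two cases.

- On $\mathcal A$, it gives $0<\hat h_N=\mathcal E_N+O(\Lambda^2/T)$.
- Off $\mathcal A$, equations (15) and (22) show that w.o.p. $\tau\le N$ and $\hat h_\tau\le\theta$. Then $1-e^{-\mathcal E_\tau}\le\theta$, so $\sqrt T\mathcal E_\tau\le2/\Lambda$.

Therefore, w.o.p. under $\mathsf G^*$,

$$
\sqrt T\,\hat h_N\mathbf 1_{\mathcal A}=(\sqrt T\,\mathcal E_{N\wedge\tau})_++o(1).
$$

The left side is always at most $\sqrt T$, so the exceptional event contributes nothing in the limit. Combining this with (15) and (23),

$$
T^{\beta/2}\,\mathbb E\rho_N\longrightarrow\phi(\pi)\,\mathbb E\big[(\sqrt VZ-b)_+^\beta\big]. \tag{24}
$$

The limit is finite by (23), and positive because $V>0$.

**Step 6: The remaining steps preserve the class.** Work under $\mathsf G$. By (18) and (20), we may assume that $\tau>N$ and that $(Y_N,s_N)$ is settled. Put $\bar Y_k=Y_k/s_k$. Stop when $\Phi_{s_k}(\bar Y_k)>r_0^2/2$ or when the class support nearest to $\bar Y_k$ changes.

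We claim that w.o.p. $|a_ku_k|\le CT^{-4}$ until stopping.

- If the nearest class is $c$, then (8) and (F1) give $|a_ku_k|\le Ch_k/\kappa=O(T^{-\infty})$.
- If it is $\neg c$, then $\hat\rho_N\le2\rho_N=O(T^{-\infty})$. The clamped tracker is a nonnegative $\mathsf G$-supermartingale. By the maximal inequality, it stays below $T^{-4}$ w.o.p.

Write $t_k=\Delta_k/s_{k+1}\in(0,1)$. Then

$$
\bar Y_{k+1}=\bar Y_k-t_k(\bar Y_k-m_k)+\zeta_k,\qquad
\zeta_k=\frac{\sqrt{\Delta_k}\,\xi_k}{s_{k+1}}-t_k\eta a_ku_k .
$$

Monotonicity in $s$ and the Hessian bound on $\Phi_s$ imply

$$
\Phi_{s_{k+1}}(\bar Y_{k+1})\le\Phi_{s_k}(\bar Y_k)+(1-t_k)(\bar Y_k-m_k)\cdot\zeta_k+\tfrac12|\zeta_k|^2 .
$$

Since $n\le T^2$, the guidance terms contribute $o(1)$ in total. For the noise terms, note that $\sum_{k\ge N}\Delta_k/s_{k+1}^2\le1/s_N$.

The linear noise terms form a martingale with conditionally Gaussian increments and total variance at most $r_0^2/s_N$. The sum of the squared noise terms, multiplied by $s_N/4$, has exponential moment at most $2^{d/2}$ by Jensen's inequality. Each of these two sums therefore ever exceeds a given positive constant with probability at most $Ce^{-s_N/C}=O(T^{-\infty})$.

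Consequently, w.o.p. $\Phi$ stays below $r_0^2/2$, and each step of $\bar Y$ has length at most $2r_0$. Such steps cannot cross the gap between the supports, so stopping never occurs. By (F1), $|\rho_n-\rho_N|=O(T^{-\infty})$ on this event.

Thus $\mathrm{Leak}=\mathbb E\rho_N+o(T^{-\beta/2})$, and (24) completes the proof. ∎
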